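\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Cutoff mechanisms for project selection\\ with more than two projects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal commits to a deterministic rule for choosing one of $N$ i.i.d.\ projects, and relies on an informed agent who can understate profits but cannot overstate them. Goel and Hann-Caruthers proved that a cutoff mechanism is optimal for $N=2$ and conjectured the same for every $N$. We show that the conjecture is false in general, and prove it for broad classes of distributions. Suppose that profits and agent payoffs are independent and atomless. Then, for every $N$, a single cutoff maximizes the probability of choosing the best project. A single cutoff also maximizes expected profit if profits have a finite mean and a nonincreasing mean excess function, which covers every log-concave density. With three projects a finite mean suffices, provided that the two cutoffs may differ. Without independence, the conjecture fails for expected profit for every $N\ge3$ when payoffs are bivariate normal with correlation in $[-1/5,0)$. It fails for the best-project objective for every $N\ge4$ under a suitable four-point distribution.
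\end{abstract}

\section{Introduction}

Consider a principal who must undertake one of $N$ projects, and an agent who alone knows what each of them is worth to the two parties. There are no transfers, but claims about profit need evidence. The agent can therefore make a project look worse than it is, and never better. How should the principal use the agent's report?

Goel and Hann-Caruthers \cite{GH} introduced this problem. They showed that every truthful deterministic mechanism lets the agent pick from a set of projects, called the table, which grows with the reported profits. The simplest such rule is a cutoff mechanism, in which a default project is always available and every other project must clear a fixed profit threshold. Their main theorem states that, with two projects, a cutoff mechanism maximizes expected profit. They proved the same for the probability of choosing the most profitable project, and conjectured that these results hold for all $N$.

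Their argument improves on an arbitrary table at every profit vector. It uses the fact that, with two projects, the principal wants the second project on the table exactly when it is more profitable than the default. With more projects, a project that improves on the default may also displace a better one. Moreover, the admission of each project may depend on all $N$ profits, so the principal can correlate admissions in many ways. We show that this freedom has no value for a large class of distributions, but that it does have value for others.

We start with expected profit. Assume that profits and agent payoffs are independent and atomless, and that profits have a finite mean. If the mean excess $\E[p_i-x\mid p_i>x]$ of a project's profit is nonincreasing in $x$, then for every $N$ the optimal mechanism is essentially unique and uses a single cutoff, given by an explicit equation (Theorem~\ref{thm:main}). Uniform, normal and exponential profits all qualify. For $N=3$ we remove the mean excess condition by allowing two different cutoffs (Theorem~\ref{thm:three}). Some restriction on dependence is needed. For bivariate normal payoffs with correlation in $[-1/5,0)$, and indeed with any correlation in $(-1,0)$ outside a discrete set, no cutoff mechanism is optimal once $N\ge3$ (Theorem~\ref{thm:normal}).

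We then turn to the probability of choosing the best project. For independent atomless payoffs, a single cutoff is optimal for every $N$, with no further assumption (Theorem~\ref{thm:best}). The optimal probability tends to about $0.298$ as $N$ grows. With dependent payoffs, cutoffs can fail for this objective for every $N\ge4$ (Theorem~\ref{thm:bestcounter}).

\subsection{Related literature}

The closest work is \cite{GH}, from which we take the model and the characterization of truthful mechanisms. For $N>2$, that paper finds the most profitable mechanism \emph{within the class of cutoff mechanisms} when payoffs are uniform on $[0,1]^2$. We show that this mechanism is optimal among all truthful mechanisms. We know of no earlier proof or counterexample for the conjecture. The model belongs to the framework of partial verification of Green and Laffont \cite{GL}.

Other models of project choice make different assumptions about what can be verified. In Armstrong and Vickers \cite{AV}, Guo and Shmaya \cite{GS}, and Gan and Li \cite{GanLi}, the agent can conceal projects, but both payoffs of a proposed project are observed. Gan and Li reduce incentive compatibility in their setting to the monotonicity of a scalar promised utility. Here the agent's payoffs cannot be verified, and the monotone object is a set. Ben-Porath, Dekel and Lipman \cite{BDL} obtain a threshold rule with a favored agent when verification is costly. Kleinberg and Kleinberg \cite{KK} and Khodabakhsh, Pountourakis and Taggart \cite{KPT} prove approximation guarantees for threshold rules in delegation problems.

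Our proofs draw on several known ideas. Treating the agent's ranking as the order of arrival in a stopping problem follows \cite{KK}. For expected profit, we exploit the monotonicity of the table through the inequality of Harris \cite{Harris}. The way we sum instances of it adapts a classical argument for ``new worse than used'' lifetimes in reliability theory; see Barlow and Proschan \cite{BP}. The proof for the best-project objective is in the spirit of the backward induction for best-choice problems in Gilbert and Mosteller \cite{GM}.

Section 2 sets up the model, and Section 3 collects what we need about truthful mechanisms. Sections 4 and 5 treat the two objectives. Remarks and open cases follow in Sections 6 and 7. The appendix proves the technical lemmas and verifies the counterexamples.

\section{Model}

The projects are $[N]=\{1,\dots,N\}$, where $N\ge2$, and we write $n=N-1$. Project $i$ gives profit $p_i$ to the principal and payoff $a_i$ to the agent. The pairs $(p_i,a_i)$ are drawn independently from a distribution $F$ on a Borel set $X\subseteq\R^2$. Only the agent observes the state $(p,a)\in\Theta=X^N$.

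A mechanism is a Borel map $d:\Theta\to[N]$. Thus, as in \cite{GH}, mechanisms are deterministic. In state $(p,a)$ the agent may send any report $(\pi,\alpha)\in\Theta$ with $\pi\le p$ coordinatewise. These message sets are nested, so the revelation principle applies \cite{GL}.

\begin{definition}
A mechanism $d$ is \emph{truthful} if $a_{d(p,a)}\ge a_{d(\pi,\alpha)}$ for all $(p,a),(\pi,\alpha)\in\Theta$ with $\pi\le p$.
\end{definition}

The principal maximizes either the expected profit $\E[p_{d(p,a)}]$ or the success probability $\PP[p_{d(p,a)}=\max_ip_i]$. Throughout, ``optimal'' means optimal among all truthful mechanisms.

\begin{definition}
Payoffs are \emph{independent and atomless} if $F$ is the product of two atomless distributions.
\end{definition}

In this case the agent's ranking of the projects is uniformly random and independent of $p$. Let $H$ be the distribution function of $p_i$. When $\E|p_i|<\infty$, put
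\[
\mu=\E[p_i],\qquad L(x)=\E[(p_i-x)^+],\qquad m(x)=\frac{L(x)}{1-H(x)} .
\]
The \emph{mean excess function} $m$ is defined where $H(x)<1$. It is nonincreasing whenever $H$ has a log-concave density \cite{BB}.

\section{Characterization of truthful mechanisms}

\begin{definition}
A \emph{table} assigns a nonempty set $f(p)\subseteq[N]$ to each profit vector, with $f(p)\subseteq f(p')$ whenever $p\le p'$. A \emph{table mechanism} chooses a project that maximizes $a_i$ over $i\in f(p)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{GH}}]
The truthful mechanisms are exactly the table mechanisms.
\end{theorem}

The table of a truthful $d$ is $f(p)=\{d(\pi,\alpha):(\pi,\alpha)\in\Theta,\ \pi\le p\}$. The sets $\{p:i\in f(p)\}$ are projections of Borel sets, so their probabilities are well defined. Some project is always on the table. Otherwise, for each $i$ take a profit vector at which $i$ is absent; the table would be empty at the coordinatewise minimum of these vectors. We label one such project $N$ and call it the \emph{default}. Adding $N$ to the formula for $f(p)$ extends the table to all of $\R^N$.

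\begin{definition}
A \emph{cutoff mechanism} is a table mechanism with $f(p)=\{N\}\cup\{i\le n:p_i\ge c_i\}$ for some $c_1,\dots,c_n\in[-\infty,\infty]$. It has a \emph{single cutoff} if the $c_i$ are equal.
\end{definition}

Call $D\subseteq\R^N$ \emph{decreasing} if its indicator $\I_D$ is coordinatewise nonincreasing. The event that given projects are all off the table is decreasing. We use the Harris inequality \cite{Harris} in the following form \cite{EPW}: if $p$ has independent coordinates and $\xi,\zeta$ are coordinatewise nondecreasing, with $\xi(p)$ integrable and $\zeta$ bounded, then $\E[\xi(p)\zeta(p)]\ge\E[\xi(p)]\,\E[\zeta(p)]$. In particular, any two decreasing events are nonnegatively correlated.

\begin{lemma}\label{lem:harris}
Suppose $\E|p_i|<\infty$. If $D$ is decreasing, $B\subseteq D$ and $x\in\R$, then
\[
\E[p_i\I_D]\le\mu\,\PP[D]\qquad\text{and}\qquad \E[p_i\I_B]\le x\,\PP[B]+L(x)\,\PP[D].
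\]
\end{lemma}

\begin{proof}
For the first bound, apply the Harris inequality to $p_i$ and $-\I_D$. For the second, apply it to $(p_i-x)^+$ and $-\I_D$, and use $p_i\I_B\le x\I_B+(p_i-x)^+\I_D$.
\end{proof}

\section{Maximizing expected profit}

We first treat independent payoffs, for any number of projects and then for three projects under weaker assumptions. We then consider correlated payoffs.

\subsection{$N$ projects}

\begin{theorem}\label{thm:main}
Let $N\ge2$. Suppose that payoffs are independent and atomless, $\E|p_i|<\infty$, and $m$ is nonincreasing. Then the equation
\begin{equation}\label{eq:cutoff}
(c-\mu)\sum_{k=1}^{N-1}kH(c)^{k-1}=L(c)\sum_{k=1}^{N-1}k(N-1-k)H(c)^{k-1}
\end{equation}
has a unique solution $c$, and the mechanism with single cutoff $c$ maximizes expected profit. The maximum is
\[
\mu+\bigl(c-\mu+m(c)\bigr)\left(1-\frac{1-H(c)^N}{N(1-H(c))}\right).
\]
Up to the choice of the default, every optimal mechanism agrees with this one almost surely.
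\end{theorem}

Together with the optimization over cutoffs in \cite[Theorem 5]{GH}, this settles the uniform case.

\begin{corollary}
If $F$ is uniform on $[0,1]^2$, the single cutoff $c\in(0,1)$ solving $N(1-c)(1-c+c^N)=1-c^N$ maximizes expected profit among all truthful mechanisms.
\end{corollary}

To prove the theorem, imagine the agent going down the ranking and stopping at the first project on the table. A single cutoff gives the same stopping rate at every non-default project. Step 1 bounds the gain from any other table by a term that is linear in the probabilities of not yet having stopped, less a cost of departing from that rate. Step 2 uses the Harris inequality to bound the linear term by a quadratic one. Step 3 shows that the cost covers this quadratic term.

We need two elementary lemmas, which are proved in Appendix A. For $q\in[0,1]$, let
\[
\kappa(q)=\frac{\sum_{k=1}^nk^2q^{k-1}}{\sum_{k=1}^nkq^{k-1}}\in[1,n].
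\]

\begin{lemma}\label{lem:weights}
For each $q\in(0,1)$ there are $\eta_2,\dots,\eta_n\in[0,1]$ such that
\begin{equation}\label{eq:weights}
(j-1)\eta_j-2\sum_{l=1}^{n-j}\eta_{j+l}\,q^l=j-\kappa(q)\qquad(j=1,\dots,n),
\end{equation}
where the first term is zero for $j=1$.
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $q\in(0,1)$, $r=1-q$ and $K(h)=h\log(h/r)-h+r$, with $K(0)=r$. Let $g_0=1$ and $g_k=(1-h_k)g_{k-1}$, where $h_1,\dots,h_n\in[0,1]$. Put
\[
u=r\sum_{k=1}^{n-1}(g_k-q^k)^+,\qquad v=r\sum_{k=1}^{n-1}(q^k-g_k)^+ .
\]
Then $v<1$ and
\[
\bigl[u-\log(1+u)\bigr]+\bigl[-v-\log(1-v)\bigr]\le\sum_{k=1}^n(1-q^{n-k})^2g_{k-1}K(h_k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Shift profits so that $\mu=0$. Equation \eqref{eq:cutoff} says that $c$ is a zero of
\[
x\mapsto x-\bigl(n-\kappa(H(x))\bigr)L(x).
\]
The function $\kappa$ is nondecreasing, because its derivative in $\log q$ is a variance. The displayed map is therefore continuous and strictly increasing. It is at most zero at $x=0$ and tends to infinity, so it has a unique zero $c\ge0$. Since $H$ is atomless with mean zero, $0<H(0)<1$. Hence $H(c)>0$. Also $H(c)<1$, as otherwise $L(c)=0$ and $c=0$. Put $q=H(c)$, $r=1-q$ and $\kappa=\kappa(q)$, so that
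\[
c=(n-\kappa)L(c),\qquad L(c)=r\,m(c)>0.
\]

Let $V^*$ be the expected profit from the single cutoff $c$. The default is chosen with probability $\frac1N\sum_{k=0}^nq^k$, independently of its profit. Any other chosen project has conditional mean profit $c+m(c)$. This gives the stated formula for $V^*$. Now fix any table $f$, with expected profit $V$.

\medskip\noindent\emph{Step 1: a bound in terms of stopping rates.}
Where $L>0$ we have $(\log L)'=-1/m$, so $\log L$ is concave there. Consequently $L(x)\le L(c)e^{-(x-c)/m(c)}$ for all $x$. For $h\in(0,1]$, the choice $x=c-m(c)\log(h/r)$ gives
\begin{equation}\label{eq:tangent}
xh+L(x)\le ch+L(c)-m(c)K(h),
\end{equation}
with $K$ as in Lemma~\ref{lem:cost}. Note that $K(h)\ge0$, with equality only at $h=r$.

For $A\subseteq[n]$, let $D_A=\{p:f(p)\cap A=\emptyset\}$ and $g(A)=\PP[D_A]$. Let $\sigma_1,\dots,\sigma_n$ list the non-default projects from the agent's most to least preferred. Define
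\[
A_k=\{\sigma_1,\dots,\sigma_k\},\qquad g_k=g(A_k),\qquad h_k=1-g_k/g_{k-1},\qquad \Delta_k=g_k-q^k,
\]
with $g_0=1$, and with $h_k=r$ if $g_{k-1}=0$. These are functions of the uniformly random order $\sigma$. The number of projects ranked above the default is uniform on $\{0,\dots,n\}$ and independent of $(\sigma,p)$.

Given the ranking, the default is chosen on a decreasing event, so it contributes at most zero to $V$ by Lemma~\ref{lem:harris}. Project $\sigma_k$ is chosen exactly when it is ranked above the default, which has probability $(N-k)/N$, and $p\in D_{A_{k-1}}\setminus D_{A_k}$. By Lemma~\ref{lem:harris} and \eqref{eq:tangent},
\begin{equation}\label{eq:onestep}
\E\bigl[p_{\sigma_k}\I_{D_{A_{k-1}}\setminus D_{A_k}}\bigm|\sigma\bigr]\le c(g_{k-1}-g_k)+L(c)g_{k-1}-m(c)g_{k-1}K(h_k).
\end{equation}
If $h_k=0$ or $g_{k-1}=0$, both sides are zero. Multiply by $N-k$, sum over $k$ and average over $\sigma$:
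\[
NV\le n\bigl(c+L(c)\bigr)+\sum_{k=1}^n\bigl((n-k)L(c)-c\bigr)\E[g_k]-m(c)\sum_{k=1}^n(N-k)\,\E[g_{k-1}K(h_k)].
\]
For the single cutoff $c$ this is an equality, with $g_k=q^k$ and $h_k=r$. Subtracting that equality gives
\begin{equation}\label{eq:step1}
\frac{N(V-V^*)}{L(c)}\le\sum_{k=1}^n(\kappa-k)\,\E[\Delta_k]-\frac1r\sum_{k=1}^n(N-k)\,\E[g_{k-1}K(h_k)].
\end{equation}

\medskip\noindent\emph{Step 2: the linear term.}
Let $A'_l$ consist of the last $l$ projects in $\sigma$, and put $\Delta'_l=g(A'_l)-q^l$. The sequences $\Delta$ and $\Delta'$ have the same distribution. The Harris inequality gives $g(A_k\cup A'_l)\ge g(A_k)g(A'_l)$. If $k,l\ge1$ and $k+l\le n$, then $A_k\cup A'_l$ has the same distribution as $A_{k+l}$. Hence
\[
\E[\Delta_{k+l}]-q^l\,\E[\Delta_k]-q^k\,\E[\Delta_l]\ge\E[\Delta_k\Delta'_l].
\]
Multiply by the weight $\eta_{k+l}$ of Lemma~\ref{lem:weights} and sum over all such ordered pairs $(k,l)$. The coefficient of $\E[\Delta_j]$ is the left side of \eqref{eq:weights}, so
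\[
\sum_{j=1}^n(\kappa-j)\,\E[\Delta_j]\le-\sum_{k+l\le n}\eta_{k+l}\,\E[\Delta_k\Delta'_l]\le\frac{\E[uv'+u'v]}{r^2}.
\]
Here $u,v$ are as in Lemma~\ref{lem:cost}, and $u',v'$ are the same quantities for the reversed order. The last inequality keeps only the products whose factors have opposite signs, and uses $0\le\eta_{k+l}\le1$.

\medskip\noindent\emph{Step 3: comparison with the cost.}
The inequality $\log y\le y-1$ at $y=(1+u)(1-v')$ reads
\[
uv'\le\bigl[u-\log(1+u)\bigr]+\bigl[-v'-\log(1-v')\bigr].
\]
The same holds for $u'v$. Combining these bounds with Lemma~\ref{lem:cost}, Step 2 and \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:final}
\frac{Nr^2(V-V^*)}{L(c)}\le\sum_{k=1}^n\Bigl[2(1-q^{n-k})^2-r(n-k+1)\Bigr]\E[g_{k-1}K(h_k)].
\end{equation}
Every coefficient in this sum is strictly negative. To see this, write $j=n-k$. The claim is clear if $r(j+1)\ge2$. If $r(j+1)<2$, then $2-r>2j/(j+1)$, and the Cauchy--Schwarz inequality gives
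\[
2(1-q^j)^2=2r^2\Bigl(\sum_{i=0}^{j-1}q^i\Bigr)^2\le\frac{2r^2j}{1-q^2}=\frac{2rj}{2-r}<r(j+1).
\]
Therefore $V\le V^*$.

Finally, suppose $V=V^*$. Then \eqref{eq:final} forces $h_1=r$ for every order, and \eqref{eq:onestep} must be an equality for every order. Taking $k=1$ gives $\E[(p_i-c)\I_{i\in f(p)}]=\E[(p_i-c)^+]$ for each $i\le n$. Since $H$ is atomless, the events $\{i\in f(p)\}$ and $\{p_i\ge c\}$ agree almost surely.
\end{proof}

\subsection{3 projects}

With three projects, no condition on the shape of $H$ is needed.

\begin{theorem}\label{thm:three}
Let $N=3$. If payoffs are independent and atomless and $\E|p_i|<\infty$, then some cutoff mechanism maximizes expected profit.
\end{theorem}

\begin{proof}
Again take $\mu=0$. For $h\in[0,1]$, let
\[
G(h)=\int_{1-h}^1H^{-1}(z)\,dz=\inf_x\{xh+L(x)\}.
\]
This function is continuous and nonnegative. Cutoffs that admit projects 1 and 2 with probabilities $r_1$ and $r_2$ give expected profit
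\begin{equation}\label{eq:three}
G(r_1)\Bigl(\frac12-\frac{r_2}6\Bigr)+G(r_2)\Bigl(\frac12-\frac{r_1}6\Bigr).
\end{equation}

Fix a table $f$ and let $\{i,j\}=\{1,2\}$. Let $E_i$ be the event that no project ranked above $i$ is on the table, and put $r_i=\PP[i\in f(p)\mid E_i]$. Given the ranking, $E_i$ is decreasing in $p$. Thus $r_i\le\PP[i\in f(p)]$ by the Harris inequality, and likewise for $j$. It follows that
\[
\PP[E_i]=\frac13+\frac16\,\PP[j\notin f(p)]\le\frac12-\frac{r_j}6 .
\]
Apply Lemma~\ref{lem:harris} for each ranking, average, and take the infimum over $x$. Project $i$ contributes at most $\PP[E_i]G(r_i)$ to expected profit, and the default contributes at most zero. So the expected profit is at most \eqref{eq:three}, which attains its maximum on $[0,1]^2$.
\end{proof}

\subsection{Correlated payoffs}

The two-project theorem of \cite{GH} allows any dependence between $p_i$ and $a_i$. That generality is lost with a third project, even in the normal family used there to study the ally principle.

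\begin{theorem}\label{thm:normal}
Let $F$ be bivariate normal with standard marginals and correlation $\rho$. If $-1/5\le\rho<0$ and $N\ge3$, no cutoff mechanism maximizes expected profit. The same holds for all $N\ge3$ and all $\rho\in(-1,0)$ outside a fixed set with no accumulation point in $(-1,0)$.
\end{theorem}

At $\rho=0$ a single cutoff is optimal by Theorem~\ref{thm:main}, so arbitrarily weak negative correlation changes the form of the solution. The reason is that the agent almost never picks an extremely profitable project when $\rho<0$. A rival project is then irrelevant when its profit is low, and nearly irrelevant when its profit is very high. A table can raise the cutoff of project 1 in the first case and lower it in the second. If neither change helps, the cutoff must be right both with and without the rival. Appendix A shows that these two requirements conflict for the stated values of $\rho$.

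\section{Maximizing probability of best project}

For this objective only the order of the profits matters, and no moment or shape condition is needed.

\subsection{$N$ projects}

\begin{theorem}\label{thm:best}
Let $N\ge2$ and suppose that payoffs are independent and atomless. Let $q$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:bestcutoff}
\sum_{k=1}^{N-1}kq^{k-1}=N(N-1)q^{N-1}.
\end{equation}
A single cutoff $c$ with $H(c)=q$ maximizes the probability of choosing the best project. The maximum is
\[
\frac{1-q^N}{N(1-q)}-\frac{N-1}{N}\,q^N .
\]
As $N\to\infty$, we have $N(1-q)\to\lambda$ and the maximum tends to $\lambda e^{-\lambda}\approx0.298$, where $\lambda\approx1.793$ is the positive solution of $e^\lambda=1+\lambda+\lambda^2$.
\end{theorem}

The solution of \eqref{eq:bestcutoff} exists and is unique because the left side, divided by $q^{N-1}$, decreases strictly from infinity to $N(N-1)/2$ on $(0,1]$.

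The proof raises the profits gradually. At each stage we evaluate the current table as though every project whose profit rises later will be admitted. For $1\le k\le N$ and $x\in(0,1]$, let $B$ be binomial with $N-k$ trials and success probability $1-x$, and define
\[
R_k(x)=\E\Bigl[\frac1{k+B}\Bigr],\qquad U_k(x)=R_k(x)-\frac{x^N}k .
\]
These are the values of a table of size $k$ that does, and does not, contain the currently best project. The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:RU}
Let $q$ solve \eqref{eq:bestcutoff}. Then $U_1(q)=R_2(q)$. For $x\in[q,1]$ and $1\le k<N$,
\[
R_{k+1}(x)\le R_k(x)\qquad\text{and}\qquad U_{k+1}(x)\le U_k(x)\le R_{k+1}(x).
\]
Moreover, $N(1-q)\to\lambda$ as $N\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:best}]
The quantile function $H^{-1}$ is strictly increasing, so we may take profits to be uniform on $(0,1)$. Fix a table $f$. For $p$ with distinct coordinates, set
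\[
W(x,p)=\begin{cases}R_{|f(p)|}(x)&\text{if the best project at $p$ is in $f(p)$,}\\ U_{|f(p)|}(x)&\text{otherwise.}\end{cases}
\]
Let $w(x)$ be the mean of $W(x,p)$ when $p$ is uniform on $(0,x)^N$. Since $R_k(1)=1/k$ and $U_k(1)=0$, the success probability of $f$ is $w(1)$.

We first show that $w(1)\le w(q)$. Fix $q\le x<y\le1$. Draw $p$ uniformly from $(0,x)^N$ and put $S=f(p)$. Independently, form $J\subseteq[N]$ by including each index independently with probability $1-x/y$. Obtain $p'$ from $p$ by redrawing the coordinates in $J$ uniformly from $(x,y)$. Then $p'$ is uniform on $(0,y)^N$, and $f(p')\supseteq S$ because $p'\ge p$. Define
\[
Y=\begin{cases}W(y,p)&\text{if }J=\emptyset,\\ R_{|S\cup J|}(y)&\text{otherwise.}\end{cases}
\]
Admitting each remaining project with probability $1-x/y$, and then again with probability $1-y$, admits it with probability $1-x$. Thus $\E[R_{|S\cup J|}(y)\mid p]=R_{|S|}(x)$. Also $\PP[J=\emptyset]\,y^N=x^N$. Together these give $\E[Y\mid p]=W(x,p)$.

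We claim that $W(y,p')\le Y$ whenever $|J|\le1$. This is clear for $J=\emptyset$. If $J=\{i\}$, then $i$ is the best project at $p'$, and Lemma~\ref{lem:RU} covers both possibilities:
\begin{itemize}
\item If $i\in f(p')$, then $W(y,p')=R_{|f(p')|}(y)\le R_{|S\cup\{i\}|}(y)=Y$.
\item If $i\notin f(p')$, then $i\notin S$, and $W(y,p')=U_{|f(p')|}(y)\le U_{|S|}(y)\le R_{|S|+1}(y)=Y$.
\end{itemize}
When $|J|\ge2$ we have $W(y,p')\le1$ and $Y\ge0$. Hence
\[
w(y)\le w(x)+\PP[|J|\ge2]\le w(x)+\binom N2\frac{(y-x)^2}{q^2}.
\]
Summing over finer and finer partitions of $[q,1]$ gives $w(1)\le w(q)$.

Next we bound $w(q)$. If the default is best at $p$, which has probability $1/N$, then $W(q,p)\le R_1(q)$. If another project is best and is on the table, the table has at least two members and $W(q,p)\le R_2(q)=U_1(q)$. If the best project is off the table, again $W(q,p)\le U_1(q)$. Therefore
\[
w(1)\le\frac1NR_1(q)+\frac{N-1}NU_1(q)=R_1(q)-\frac{N-1}Nq^N .
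\]

The single cutoff $q$ attains this bound. For that table, $\E[1/|f(p)|]=R_1(q)=\frac{1-q^N}{N(1-q)}$. The best project is off the table exactly when all profits are below $q$ and the default is not best. That event has probability $\frac{N-1}Nq^N$, and on it $|f(p)|=1$. Finally, since $N(1-q)\to\lambda$, the maximum tends to $(1-e^{-\lambda})/\lambda-e^{-\lambda}=\lambda e^{-\lambda}$.
\end{proof}

\subsection{Correlated payoffs}

The conjecture fails for this objective too when $F$ is unrestricted.

\begin{theorem}\label{thm:bestcounter}
For every $N\ge4$ there is a distribution $F$ on four points under which no cutoff mechanism maximizes the probability of choosing a best project.
\end{theorem}

In the example, given in Appendix B, the agent prefers a mediocre default to an excellent project, and an excellent project to a poor default. The agent's favorite projects are good but not excellent. Admitting one of them helps when the default is mediocre, since excellent projects are then blocked anyway. It hurts when the default is poor. The principal gains by making admission depend on the default's profit.

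\section{Remarks}

\begin{enumerate}[leftmargin=*]
\item \textbf{One cutoff may not be enough.} The mean excess condition cannot simply be deleted from Theorem~\ref{thm:main}. Take $N=3$ and independent atomless payoffs, with profits uniform on three intervals of length $\varepsilon$ centered at $-8$, $1$ and $7$. As $\varepsilon\to0$, $G(h)$ converges uniformly to $\min\{7h,\,2+h,\,8-8h\}$. In the limit, \eqref{eq:three} equals $113/54$ at $(r_1,r_2)=(1/3,2/3)$. At $r_1=r_2=r$ it is at most $(2+r)(3-r)/3\le25/12<113/54$. For small $\varepsilon$, the principal therefore strictly prefers to hold two identically distributed projects to different standards.

\item \textbf{The value of a full report.} As noted in \cite{GH}, a cutoff mechanism can be run by asking for evidence on the chosen project only. Under the assumptions of Theorems~\ref{thm:main}, \ref{thm:three} and \ref{thm:best}, the principal thus gains nothing from evidence on the projects that are passed over. The improvements in both counterexamples use such evidence.
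\end{enumerate}

\section{Conclusion}

With more than two projects, the optimality of cutoffs depends on the distribution of payoffs. For independent atomless payoffs, a single cutoff maximizes the probability of choosing the best project for every $N$. A single cutoff also maximizes expected profit if, in addition, profits have a finite mean and a nonincreasing mean excess function. Under dependence, cutoffs can fail for both objectives.

Some cases remain open. For expected profit, we do not know whether cutoffs are optimal for independent payoffs when $N\ge4$ and the mean excess condition fails, or for positively correlated normal payoffs when $N\ge3$. For the best-project objective, we have not settled the case of three projects with dependent payoffs.

\appendix

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Write $\kappa=\kappa(q)$. Define $\eta_n,\dots,\eta_2$ in turn by the equations \eqref{eq:weights} for $j=n,\dots,2$. To verify the equation for $j=1$, multiply each side of equation $j$ by $jq^j$ and sum over $j=1,\dots,n$. The right sides sum to zero by the definition of $\kappa$. The left sides also sum to zero, because the coefficient of $\eta_jq^j$ is $j(j-1)-2\sum_{i<j}i=0$. Hence the first equation follows from the others.

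Put $T_j=2\sum_{l=1}^{n-j}\eta_{j+l}q^l$. Then $T_n=0$, $T_1=\kappa-1$, and for $j\ge2$,
\[
(j-1)\eta_j=j-\kappa+T_j,\qquad T_{j-1}=q(2\eta_j+T_j).
\]

For the upper bound, let $y_j=T_j-T_1$. Then $y_1=0$, and for $j\ge2$,
\[
y_j=(j-1)(\eta_j-1),\qquad q\,\frac{j+1}{j-1}\,y_j=y_{j-1}+(1-q)T_1-2q .
\]
By induction, $y_2,\dots,y_n$ all have the sign of $(1-q)T_1-2q$. Since $y_n=1-\kappa\le0$, every $\eta_j$ is at most 1.

For the lower bound, suppose some weight is negative, and let $k$ be the largest index with $\eta_k<0$. Then $T_k\ge0$ and $k-\kappa+T_k<0$. If $2\le j\le k$ and $T_j\le T_k$, then $j-\kappa+T_j<0$, so $\eta_j<0$ and $T_{j-1}\le qT_j\le T_k$. Downward induction gives $T_1\le T_k$. Hence $1-\kappa+T_1<0$, which contradicts $T_1=\kappa-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
First, $v\le r\sum_{k\ge1}q^k=q<1$. Let $\Delta_k=g_k-q^k$. Then $\Delta_0=0$ and $\Delta_k=q\Delta_{k-1}+g_{k-1}(r-h_k)$, so
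\[
\Delta_k=\sum_{j=1}^kq^{k-j}g_{j-1}(r-h_j).
\]
Put $b_j=r\sum_{k=j}^{n-1}q^{k-j}=1-q^{n-j}\in[0,1]$. It follows that
\begin{equation}\label{eq:uv}
u\le\sum_{j=1}^nb_jg_{j-1}(r-h_j)^+,\qquad v\le\sum_{j=1}^nb_jg_{j-1}(h_j-r)^+ .
\end{equation}
Consider the functions
\[
\ell_1(z)=z+(1-z)\log(1-z)=\sum_{i\ge2}\frac{z^i}{i(i-1)},\qquad \ell_2(z)=-z-\log(1-z)=\sum_{i\ge2}\frac{z^i}i,
\]
on $[0,1]$ and $[0,1)$ respectively. Both are increasing and convex, vanish at zero, and satisfy $\ell(bz)\le b^2\ell(z)$ for $b\in[0,1]$.

For indices with $h_j<r$, put $z_j=1-h_j/r$ and $\omega_j=rg_{j-1}$. Then $g_{j-1}K(h_j)=\omega_j\ell_1(z_j)$. These weights sum to at most $r\sum_{k=0}^{n-1}(q^k+\Delta_k)\le1+u$, and $\sum\omega_jb_jz_j\ge u$ by \eqref{eq:uv}. Jensen's inequality, with any missing weight placed at zero, gives
\[
\sum_{h_j<r}b_j^2g_{j-1}K(h_j)\ge\sum_{h_j<r}\omega_j\ell_1(b_jz_j)\ge(1+u)\,\ell_1\Bigl(\frac u{1+u}\Bigr)=u-\log(1+u).
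\]

For indices with $h_j>r$, put $z_j=1-r/h_j$ and $\omega_j=h_jg_{j-1}=g_{j-1}-g_j$. Then $g_{j-1}K(h_j)=\omega_j\ell_2(z_j)$. These weights sum to at most 1, and $\sum\omega_jb_jz_j\ge v$. In the same way,
\[
\sum_{h_j>r}b_j^2g_{j-1}K(h_j)\ge\sum_{h_j>r}\omega_j\ell_2(b_jz_j)\ge\ell_2(v).
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Let $s=-\rho\in(0,1)$ and $\tau=s/\sqrt{2-s^2}\in(0,1)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Given $p_i$, the payoff $a_i$ is normal with mean $-sp_i$ and variance $1-s^2$.

Suppose that the cutoffs $c_1,\dots,c_n$ are optimal. For $J\subsetneq[n]$, let $d_J$ be the agent's favorite among the default and those projects in $J$ that meet their cutoffs. Adding to this set a further project with profit $x$ changes expected profit by
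\[
\gamma_J(x)=\E\left[(x-p_{d_J})\,\Phi\left(\frac{-sx-a_{d_J}}{\sqrt{1-s^2}}\right)\right].
\]
This function is continuous and tends to $-\infty$ as $x\to-\infty$. As computed in the proof of \cite[Theorem 4]{GH},
\[
\gamma_\emptyset(x)=x\bar\Phi(\tau x)-\tau\phi(\tau x).
\]
This has the sign of $M(\tau x)-\tau^2$, where $M(y)=y\bar\Phi(y)/\phi(y)$. The standard bounds $y/(1+y^2)<\bar\Phi(y)/\phi(y)<1/y$ show that $M'>0$ on $(0,\infty)$ and that $M$ increases from 0 to 1 there. Thus $\gamma_\emptyset$ has a unique zero $c=c(s)>0$, and it is positive to the right of $c$. By the implicit function theorem, $c(s)$ is real analytic.

\medskip\noindent\emph{Step 1: necessary conditions.}
Fix $i\le n$ and partition $[n]\setminus\{i\}$ into sets $I$ and $J$.

For $x<c_i$, add project $i$ to the table whenever $p_i\ge x$ and $p_j\ge y$ for all $j\in I$. The result is again a table. Condition on the event that $p_j\ge y$ for all $j\in I$, and let $y\to\infty$. The probability that the agent prefers some $j\in I$ to the default is at most $n\bar\Phi(\tau y)$, and each profit has second moment $O(y^2)$. By the Cauchy--Schwarz inequality, ignoring the projects in $I$ alters the conditional gain by $O\bigl(y\,\bar\Phi(\tau y)^{1/2}\bigr)$, which tends to zero. Optimality therefore requires
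\begin{equation}\label{eq:add}
\int_x^{c_i}\gamma_J(z)\phi(z)\,dz\le0\qquad(x<c_i).
\end{equation}

For $x>c_i$, remove project $i$ whenever $p_i<x$ and $p_j<c_j$ for all $j\in I$. This also gives a table. Provided that $c_j>-\infty$ for all $j\in I$, optimality requires
\begin{equation}\label{eq:remove}
\int_{c_i}^x\gamma_J(z)\phi(z)\,dz\ge0\qquad(x>c_i).
\end{equation}

Taking $J=\emptyset$ in \eqref{eq:add} rules out $c_i=\infty$. Taking $I=\emptyset$ in \eqref{eq:remove} rules out $c_i=-\infty$. So all cutoffs are finite, and both inequalities hold for every partition. Dividing by $|x-c_i|$ and letting $x\to c_i$ gives $\gamma_J(c_i)=0$ for every $J\subseteq[n]\setminus\{i\}$. With $J=\emptyset$, this shows that all cutoffs equal $c$. With $i=1$ and $J=\{2\}$, it shows that $\Gamma(s)=0$, where $\Gamma(s)$ denotes $\gamma_{\{2\}}(c)$ computed with $c_2=c$. The function $\Gamma$ is defined on all of $(0,1)$ and does not depend on $N$.

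\medskip\noindent\emph{Step 2: $\Gamma(s)<0$ for $0<s\le1/5$.}
Condition on $p_1=c$. Project 2 affects the gain from adding project 1 only if $p_2\ge c$ and $a_N<\min(a_1,a_2)$. On this event it changes the gain by $p_N-c$ if $a_1<a_2$, and by $p_N-p_2$ if $a_2<a_1$. Since $\gamma_\emptyset(c)=0$,
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\E\bigl[(p_N-c)\,\I_{p_2\ge c}\,\I_{a_N<\min(a_1,a_2)}\bigr]-\E\bigl[(p_2-c)^+\,\I_{a_N<a_2<a_1}\bigr].
\end{equation}

Now let $s\le1/5$, so that $0.7s\le\tau\le5s/7$. For $0\le x\le2s/3$ we have $\tau x<0.02$, and hence $0.49\le\bar\Phi(\tau x)\le0.5$ and $0.39\le\phi(\tau x)\le0.4$. These bounds give $\gamma_\emptyset(s/2)<0<\gamma_\emptyset(2s/3)$. Thus $s/2<c<2s/3$.

Since $\E[p_N\mid a_N]=-sa_N$, the first expectation in \eqref{eq:Gamma} is at most
\[
\bar\Phi(c)\,\E[(-sa_N-c)^+]\le\bar\Phi(c)\,s\Bigl(\phi(\tfrac12)-\tfrac12\bar\Phi(\tfrac12)\Bigr)\le\bar\Phi(c)\,\frac s5 .
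\]

For the second expectation, write $a_j=Y_j-sp_j$ for $j=1,2$, where $Y_j$ is centered normal with variance $1-s^2$ and independent of $p_j$. The centered normal variables $Y_2-a_N$ and $Y_1-Y_2$ have correlation
\[
\beta=-\sqrt{\frac{1-s^2}{2(2-s^2)}}\ge-\frac12 .
\]
So both are positive with probability $\frac14+\frac1{2\pi}\arcsin\beta\ge\frac16$. Given $p_2\ge c$, the event $a_N<a_2<a_1$ occurs whenever $Y_1-Y_2>0$ and $Y_2-a_N>sp_2$. The density of $Y_2-a_N$ is at most $\phi(0)/\sqrt{2-s^2}\le2/7$. Hence
\[
\PP[a_N<a_2<a_1\mid p_2]\ge\frac16-\frac{2s}7\,p_2\qquad(p_2\ge c).
\]
Integration by parts gives $\E[p_2(p_2-c)^+]=\bar\Phi(c)$. Since $\E[p_2\mid p_2\ge c]\ge2\phi(0)$ and $c<2/15$, we also have $\E[(p_2-c)^+]\ge0.66\,\bar\Phi(c)$. Altogether,
\[
\Gamma(s)\le\bar\Phi(c)\Bigl(\frac s5+\frac{2s}7-0.11\Bigr)<0 .
\]
With Step 1, this proves the first assertion.

\medskip\noindent\emph{Step 3: other correlations.}
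Each term of \eqref{eq:Gamma} is the integral of a linear function over a fixed polyhedral cone, against the density of $(p_2-c,\,p_N-c,\,a_1,\,a_2,\,a_N)$. This is a nondegenerate normal density whose mean and covariance are analytic in $s$. Hence $\Gamma$ is real analytic on $(0,1)$. It is not identically zero by Step 2, so its zeros have no accumulation point in $(0,1)$. By Step 1, a cutoff mechanism can be optimal only at these zeros.
\end{proof}

\section{Proofs for Section 5}

\begin{proof}[Proof of Lemma \ref{lem:RU}]
Using $1/j=\int_0^1(1-t)^{j-1}dt$, we have $R_k(x)=\int_0^1(1-t)^{k-1}(1-t+tx)^{N-k}dt$. For $k<N$, it follows that
\begin{equation}\label{eq:diff}
\begin{split}
R_k(x)-R_{k+1}(x)&=x\int_0^1t(1-t)^{k-1}(1-t+tx)^{N-k-1}dt\\
&=x^N\int_0^1z^{k-1}\psi_x(z)\,dz,\qquad \psi_x(z)=\frac{1-z}{(1-(1-x)z)^{N+1}},
\end{split}
\end{equation}
where we substituted $z=(1-t)/(1-t+tx)$. Since $\psi_x(z)\ge1-z$, this difference is at least $x^N\bigl(\frac1k-\frac1{k+1}\bigr)$. Thus both $R_k$ and $U_k$ are nonincreasing in $k$.

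By \eqref{eq:diff},
\[
U_k(x)-R_{k+1}(x)=x^N\int_0^1z^{k-1}\bigl(\psi_x(z)-1\bigr)dz .
\]
The first line of \eqref{eq:diff} also gives $R_1(x)-R_2(x)=xR_1'(x)/(N-1)$. Since $R_1(x)=\frac1N\sum_{k=0}^{N-1}x^k$, equation \eqref{eq:bestcutoff} says that $R_1(q)-R_2(q)=q^N$. Equivalently, $U_1(q)=R_2(q)$, or $\int_0^1\psi_q=1$.

The inequality $\psi_q(z)\ge1$ is equivalent to $(1-(1-q)z)^{N+1}-(1-z)\le0$. The left side is convex and vanishes at zero, so the solutions form an interval $[0,z_0]$. Also, $\psi_x$ is nonincreasing in $x$. For $x\ge q$ we conclude that
\[
\int_0^1z^{k-1}(\psi_x-1)\,dz\le\int_0^1z^{k-1}(\psi_q-1)\,dz\le z_0^{k-1}\int_0^1(\psi_q-1)\,dz=0 .
\]
This proves $U_k(x)\le R_{k+1}(x)$.

Finally, for fixed $y>0$,
\[
\int_0^1\psi_{1-y/N}(z)\,dz\longrightarrow\int_0^1(1-z)e^{yz}dz=\frac{e^y-1-y}{y^2}.
\]
The limit is strictly increasing in $y$ and equals 1 at $y=\lambda$. Because $\int_0^1\psi_x$ is monotone in $x$ and equals 1 at $x=q$, it follows that $N(1-q)\to\lambda$.
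\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bestcounter}]
Define $\theta\in(0,1)$ by $(1-\theta)^{N-2}=0.49$. Since $N\ge4$, we have $\theta\le0.3$. For small $\varepsilon>0$, let $F$ be as follows.
\[
\begin{array}{c|cccc}
(p_i,a_i)&(1,1)&(2,3)&(3,4)&(4,2)\\ \hline
\text{probability}&\varepsilon&1-\theta-2\varepsilon&\varepsilon&\theta
\end{array}
\]
The agent is indifferent only between projects with equal profits, so tie-breaking does not matter. Admitting a project with profit 4 never turns a success into a failure. It therefore suffices to improve strictly on each of the finitely many cutoff vectors in $\{1,2,3,4\}^n$, for all small $\varepsilon$.

\begin{itemize}
\item \emph{Some $c_i\le2$.} At $\varepsilon=0$, success requires either that all profits equal 2 or that every project on the table has profit 4. Its probability is at most $(1-\theta)^N+\theta^2$. The single cutoff 4 achieves $(1-\theta)^N+\theta$. The strict inequality persists for small $\varepsilon$.

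\item \emph{All $c_i\ge3$, and $c_1=4$.} Add project 1 whenever $p_1\ge3$ and $p_N\ge2$. This gives a table that differs from the original only when $p_1=3$ and $p_N\ge2$. Condition on that event and let $\varepsilon\to0$. In the limit, the original mechanism succeeds exactly when $p_N=4$, which has probability $\theta$. The new one chooses project 1 and succeeds with probability $(1-\theta)^{N-1}\ge0.343>\theta$.

\item \emph{All $c_i\ge3$, and $c_1=3$.} Remove project 1 whenever $p_1\le3$ and $p_N\le1$. This gives a table that differs from the original only when $p_1=3$ and $p_N=1$. Condition on that event and let $\varepsilon\to0$. In the limit, the original mechanism succeeds exactly when none of the other $N-2$ projects has profit 4, which has probability $0.49$. The new one succeeds exactly when at least one of them does, which has probability $0.51$.
\end{itemize}

Hence no cutoff mechanism is optimal when $\varepsilon$ is small enough.
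\end{proof}

\end{document}
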